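# Optimal augmentation spaces for restarted minimal residual methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which subspace $\mathscr U$ of dimension at most $k$, fixed in advance, gives the best worst-case convergence of the minimal residual (MR) method with correction space $\mathscr U+\mathscr K_m(A,r)$. For normal $A$ and a single cycle, we prove that a space spanned by eigenvectors is optimal. Under restarting this is false. For Hermitian $A$ we determine the optimal rate of the restarted method exactly: it is the value of a Chebyshev problem in which the residual polynomial may exceed its bound at $k$ eigenvalues from above and at $k$ more from below. The rate is attained by vectors which combine at most two eigenvectors each, and $k$ such vectors can do the work of $2k$ eigenvectors, but never of more. For nonnormal $A$, all invariant subspaces of dimension at most $k$ can stall while a single vector yields an arbitrarily small residual. For every nonsingular $A$, spaces built from $k+m-1$ singular vectors of residual polynomials in $A$ match, to any accuracy, the single-cycle worst case of any $k$-dimensional space. The number of additional vectors must in general grow linearly with $m$.

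*MSC:* 65F10; 41A50; 55M20

*Keywords:* Augmented Krylov subspace methods; Restarted GMRES; Worst-case GMRES; Invariant subspaces; Borsuk–Ulam theorem

## 1. Introduction

A restarted Krylov subspace method for the linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n}\ \text{nonsingular},\tag{1}$$

can often be accelerated by keeping a few extra vectors. In each cycle the residual $r$ is then minimized over corrections from $\mathscr U+\mathscr K_m(A,r)$, where $\mathscr K_m(A,r)=\operatorname{span}\{r,Ar,\dots,A^{m-1}r\}$ and $\mathscr U$ is a space of small dimension $k$. Since the work of Morgan [17], the customary choice for $\mathscr U$ has been a nearly $A$-invariant subspace. Residual bounds for this choice were derived by Saad [19] and Chapman and Saad [4], and later developments are surveyed in [11,20].

Eiermann, Ernst and Schneider [5] examined what invariance contributes. They showed that augmenting by an invariant subspace amounts to running the MR method on a smaller system, and that this is at least as good as using the same subspace in a spectral preconditioner [5, Lemma 4.3 and Theorem 4.6]. They also cautioned that invariance need not be useful in itself, and that other spaces might serve better. This leads to the question studied here: *if every $k$-dimensional space is admitted, which one is best, and is it invariant?*

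Two lines of earlier work bear on the question. In the theory of two-level methods, optimal coarse spaces are known to consist of generalized eigenvectors (see Brannick et al. [2] and Krzysik et al. [14]). There the smoother is a fixed linear operator, so that the Courant–Fischer principle applies. An MR method adapts its polynomial to both $r$ and $\mathscr U$, and might profit from a noninvariant space in ways no fixed polynomial can. The effect of this adaptivity has been studied for $k=0$. Greenbaum and Gurvits [12] and Joubert [13] proved that it brings no worst-case gain if $A$ is normal or $m=1$, whereas Faber et al. [6] and Toh [21] found matrices for which it does (see [7,8,15] for the later theory). We know of no earlier determination of the optimal space for $k\ge1$ and general $m$.

We show that the answer depends on whether the method is restarted. Throughout, $\mathscr U$ is independent of the initial residual and is the same in every cycle, and methods are compared by their worst case over all initial residuals. As in [5, Section 4.1], the Krylov space is generated by $A$ itself rather than by a projected operator.

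Section 2 defines the worst-case quantities and proves the topological lemma on which the lower bounds for normal matrices rest. Section 3 contains the main results. For normal matrices, eigenvectors are optimal in a single cycle (Theorem 3.1). For Hermitian matrices, we find the optimal rate under restarting together with a space which attains it (Theorem 3.2), and we show that invariant subspaces can be arbitrarily far from this optimum. Section 4 treats nonnormal matrices, for which singular vectors of polynomials in $A$ take over the role of eigenvectors (Theorem 4.3).

## 2. Augmented minimal residual methods

### 2.1. Definitions and basic theory

Let $m\ge1$ and $0\le k<n$. We write $\mathscr P_m$ for the complex polynomials of degree at most $m$ and set $\Pi_m:=\{p\in\mathscr P_m:p(0)=1\}$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$ and continued by zeros. Given a subspace $\mathscr U$ with $\dim\mathscr U\le k$, we put

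$$\mathscr T:=(A\mathscr U)^\perp$$

and denote by $P$ the orthogonal projection onto $\mathscr T$.

One *cycle* of the augmented method replaces $r$ by its component $\Phi(r)$ orthogonal to $A\mathscr U+A\mathscr K_m(A,r)$. Thus $\Phi$ is homogeneous, takes its values in $\mathscr T$, and satisfies

$$\|\Phi(r)\|=\min_{p\in\Pi_m}\|Pp(A)r\|.\tag{2}$$

The restarted method generates the residuals $\Phi^\ell(r_0)$, $\ell=1,2,\dots$. We measure the quality of $\mathscr U$ by

$$\psi_m(\mathscr U):=\max_{\|r\|=1}\|\Phi(r)\|,\qquad \rho_m(\mathscr U):=\max_{r\in\mathscr T,\ \|r\|=1}\|\Phi(r)\|.$$

The first quantity is the worst case of a single cycle. The second governs all later cycles. It also governs the first one if $r_0$ is minimized over corrections from $\mathscr U$ beforehand.

Both have dual descriptions. For $\mathscr U=\{0\}$ the following argument is the one behind the equality of worst-case GMRES for $A$ and $A^*$ (cf. [7]).

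**Lemma 2.1.** *For every $r$,*

$$\|\Phi(r)\|=\max\{|(r,w)|:\ w\in\mathscr T,\ \|w\|\le1,\ (A^jr,w)=0\ \text{for } j=1,\dots,m\}.\tag{3}$$

*The maxima defining $\psi_m$ and $\rho_m$ are attained, and*

$$\psi_m(\mathscr U)=\max_{w\in\mathscr T,\ \|w\|=1}\ \min_{p\in\Pi_m}\|p(A)^*w\|.\tag{4}$$

**Proof.** Eq. (3) expresses the distance of $r$ from $A\mathscr U+A\mathscr K_m(A,r)$ by means of the orthogonal complement of this space. Hence $\psi_m(\mathscr U)$ is the maximum of $|(r,w)|$ over the compact set of pairs satisfying $\|r\|\le1$ and the constraints in (3). The same holds for $\rho_m(\mathscr U)$ with the added condition $r\in\mathscr T$.

For fixed $w$, the constraints $(A^jr,w)=0$ say that $r\perp A^*\mathscr K_m(A^*,w)$. Maximizing first over all such $r$ in the unit ball gives the distance of $w$ from this space, which proves (4). □

A fixed polynomial provides an upper bound. We define

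$$\varphi_{m,k}(A):=\inf_{p\in\Pi_m}\sigma_{k+1}(p(A)).$$

For $k=0$ this is the ideal GMRES approximation.

**Proposition 2.2.** *If $p\in\Pi_m$ and $A\mathscr U$ is spanned by $k$ dominant left singular vectors of $p(A)$, then $\psi_m(\mathscr U)\le\sigma_{k+1}(p(A))$. In particular, $\inf_{\dim\mathscr U\le k}\psi_m(\mathscr U)\le\varphi_{m,k}(A)$.*

**Proof.** By (2), $\psi_m(\mathscr U)\le\|Pp(A)\|=\sigma_{k+1}(p(A))$. □

For Hermitian matrices, $\rho_m(\mathscr U)$ is the exact worst-case rate of the restarted method. The reason is that the reduction factors of successive cycles cannot improve, as is known for the method without augmentation [22].

**Proposition 2.3.** *If $A$ is Hermitian, then for $\ell=1,2,\dots$*

$$\rho_m(\mathscr U)^\ell=\max_{r_0\in\mathscr T,\ \|r_0\|=1}\|\Phi^\ell(r_0)\|\le\sup_{\|r_0\|=1}\|\Phi^\ell(r_0)\|\le\rho_m(\mathscr U)^{\ell-1}.$$

**Proof.** The upper bounds follow from $\Phi(r)\in\mathscr T$ and $\|\Phi(r)\|\le\|r\|$. It remains to show that $\rho^\ell$ is attained when $\rho:=\rho_m(\mathscr U)>0$.

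Let $r\in\mathscr T$ be a unit vector for which $r':=\Phi(r)$ has norm $\rho$. Then $(r',r)=\rho^2$ and $(A^jr',r)=(r',A^jr)=0$ for $j=1,\dots,m$. Applying (3) to $r'$ with $w=r$ gives $\|\Phi(r')\|\ge\rho^2$. Thus $r'/\rho\in\mathscr T$ is again a maximizer, and the argument can be repeated. □

### 2.2. Vectors with prescribed spectral weights

To bound $\psi_m$ or $\rho_m$ from below, we must find slowly converging vectors in a subspace $\mathscr T$ of which only the codimension is known. For normal matrices, slow convergence is a convex condition on the squared moduli of the eigenvector coefficients. The next lemma transfers such conditions from coordinate subspaces to arbitrary ones. It is in the spirit of the theory of $n$-widths, where Borsuk's theorem is a standard tool and coordinate subspaces are extremal in the theorem of Pietsch and Stesin (see [18]).

We use the following form of the Borsuk–Ulam theorem for a product of spheres (cf. [9]). Let $\Sigma$ be the unit sphere of $\mathbb C^{k+1}$, and let $f,g:\Sigma\times\Sigma\to\mathbb C^k$ be continuous with

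$$f(\alpha s,\beta t)=\alpha f(s,t),\qquad g(\alpha s,\beta t)=\beta g(s,t)\qquad(|\alpha|=|\beta|=1).\tag{5}$$

Then $f$ and $g$ have a common zero. Indeed, $(f,g)$ is a section over $\mathbb{CP}^k\times\mathbb{CP}^k$ of the sum of $k$ copies of each of the two hyperplane bundles. The Euler class of this sum is $\xi^k\eta^k$, which is nonzero in the cohomology ring $\mathbb Z[\xi,\eta]/(\xi^{k+1},\eta^{k+1})$.

For $\mu\in\mathbb R^n$ we write $\mu_i^\pm:=\max\{\pm\mu_i,0\}$.

**Lemma 2.4.** *Let $\mathscr M\subset\mathbb R^n$ be convex. Suppose that for any two $k$-element sets $S,S'\subset\{1,\dots,n\}$, not necessarily disjoint, there is a $\mu\in\mathscr M$ with*

$$\mu_i\le0\quad(i\in S),\qquad\mu_i\ge0\quad(i\in S').\tag{6}$$

*Then every subspace $\mathscr T\subset\mathbb C^n$ of codimension at most $k$ contains vectors $a$ and $b$ such that, for some $\mu\in\mathscr M$,*

$$|a_i|^2=\mu_i^+,\qquad|b_i|^2=\mu_i^-\qquad(i=1,\dots,n).$$

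**Proof.** For each pair $S,S'$ choose $\mu^{S,S'}\in\mathscr M$ satisfying (6). Identify $\mathbb C^{k+1}$ with $\mathscr P_k$, and for $s\in\Sigma$ put $s_i:=s(i)$, $i=1,\dots,n$. At most $k$ of these numbers vanish, so the weights

$$\omega_S(s):=\prod_{i\notin S}|s_i|\ \Big/\ \sum_{|R|=k}\ \prod_{i\notin R}|s_i|\qquad(|S|=k)$$

are well defined and continuous. They are nonnegative and sum to one. By convexity,

$$\mu(s,t):=\sum_{S,S'}\omega_S(s)\,\omega_{S'}(t)\,\mu^{S,S'}\in\mathscr M\qquad(s,t\in\Sigma).$$

This vector does not change when $s$ and $t$ are multiplied by unimodular scalars.

If $s_i=0$, only sets $S$ containing $i$ contribute to the sum, and therefore $\mu_i(s,t)\le0$. In the same way, $t_i=0$ implies $\mu_i(s,t)\ge0$. Consequently the functions

$$a_i(s,t):=\frac{s_i}{|s_i|}\sqrt{\mu_i^+(s,t)},\qquad b_i(s,t):=\frac{t_i}{|t_i|}\sqrt{\mu_i^-(s,t)},$$

extended by zero where $s_i=0$ or $t_i=0$, respectively, are continuous. They satisfy $|a_i|^2=\mu_i^+$ and $|b_i|^2=\mu_i^-$ everywhere.

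Write $\mathscr T$ as the null space of some $L\in\mathbb C^{k\times n}$. The maps $f:=La$ and $g:=Lb$ satisfy (5), and at a common zero both $a$ and $b$ lie in $\mathscr T$. □

## 3. Normal and Hermitian matrices

In this section $z_1,\dots,z_n$ is an orthonormal basis with $Az_i=\lambda_iz_i$, and all coordinates refer to this basis. Since the singular values of $p(A)$ are the numbers $|p(\lambda_i)|$, we have

$$\varphi_{m,k}(A)=\min_{|S|=k}\ \min_{p\in\Pi_m}\ \max_{i\notin S}|p(\lambda_i)|.\tag{7}$$

### 3.1. A single cycle

The theorem of Greenbaum, Gurvits and Joubert [12,13] (see also [15]) states that for a normal matrix $B$ there is a unit vector $x$ with

$$\min_{p\in\Pi_m}\|p(B)x\|=\min_{p\in\Pi_m}\|p(B)\|.$$

It is the case $k=0$ of the following result.

**Theorem 3.1.** *If $A$ is normal, then*

$$\min_{\dim\mathscr U\le k}\psi_m(\mathscr U)=\varphi_{m,k}(A).$$

*The minimum is attained by $\mathscr U=\operatorname{span}\{z_i:i\in S\}$, where $S$ is any minimizer in (7).*

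**Proof.** Set $c:=\varphi_{m,k}(A)$. For the stated space we have $\|Pp(A)\|=\max_{i\notin S}|p(\lambda_i)|$, and hence $\psi_m(\mathscr U)\le c$.

For the lower bound, consider the convex set

$$\mathscr M:=\Big\{\mu\in\mathbb R^n:\ \mu_i\ge0,\ \ \sum_i\mu_i=1,\ \ \sum_i\mu_i|p(\lambda_i)|^2\ge c^2\ \text{ for all }p\in\Pi_m\Big\}.$$

Let $S$ be any $k$-element set. We apply the theorem just quoted to $B=\operatorname{diag}(\lambda_i)_{i\notin S}$. In view of (7), the numbers $\mu_i=|x_i|^2$ define an element of $\mathscr M$ which vanishes on $S$. This element satisfies (6) for every $S'$.

Now let $\dim\mathscr U\le k$. Lemma 2.4 provides $w\in\mathscr T$ with $(|w_i|^2)_i\in\mathscr M$. Then $\|w\|=1$ and $\|p(A)^*w\|\ge c$ for all $p\in\Pi_m$, so (4) gives $\psi_m(\mathscr U)\ge c$. □

In the worst case, therefore, neither a noninvariant space nor the adaptivity of the MR polynomial improves on $k$ eigenvectors combined with one fixed polynomial.

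### 3.2. Restarting

After the first cycle the residual lies in $\mathscr T$, so the relevant operator is the orthogonal section $Pp(A)|_{\mathscr T}$ rather than $Pp(A)$. In a section of a Hermitian matrix, a large positive and a large negative eigenvalue can cancel at the cost of a single dimension. This device goes back to Fan and Pall [10], and it suggests the following approximation problem.

For Hermitian $A$, let $\chi_{m,k}(A)$ be the smallest $c\ge0$ for which some real polynomial $p\in\Pi_m$ satisfies

$$\#\{i:p(\lambda_i)>c\}\le k\qquad\text{and}\qquad\#\{i:p(\lambda_i)<-c\}\le k.\tag{8}$$

Equivalently, $\chi_{m,k}(A)$ is the least value, over all pairs of $k$-element sets $S,S'$, of the linear program

$$\min\{c\ge0:\ p\in\Pi_m\text{ real},\ \ p(\lambda_i)\le c\ \ (i\notin S),\ \ p(\lambda_i)\ge-c\ \ (i\notin S')\}.\tag{9}$$

Each of these programs is feasible and bounded below, so the minimum exists. We now show that such cancellation is all that can be gained.

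**Theorem 3.2.** *If $A$ is Hermitian, then*

$$\min_{\dim\mathscr U\le k}\rho_m(\mathscr U)=\chi_{m,k}(A).$$

*An optimal space is obtained as follows. Let $p$ satisfy (8) with $c=\chi_{m,k}(A)$. Form as many disjoint pairs $(i,j)$ with $p(\lambda_i)>c$ and $p(\lambda_j)<-c$ as possible. Let $\mathscr U$ be spanned by one vector*

$$u_{ij}:=\frac{\sqrt{p(\lambda_i)}}{\lambda_i}\,z_i-\frac{\sqrt{-p(\lambda_j)}}{\lambda_j}\,z_j\tag{10}$$

*for each pair, together with the eigenvectors $z_l$ for all unpaired indices $l$ with $|p(\lambda_l)|>c$.*

**Proof.** We first examine the stated space. Its dimension is the larger of the two counts in (8), and hence at most $k$. The space $\mathscr T$ has an orthogonal basis consisting of the $z_l$ with $|p(\lambda_l)|\le c$ and, for each pair, the vector

$$v_{ij}:=\sqrt{-p(\lambda_j)}\,z_i+\sqrt{p(\lambda_i)}\,z_j.$$

Different basis vectors involve disjoint sets of coordinates, and $(p(A)v_{ij},v_{ij})=0$. In this basis $Pp(A)|_{\mathscr T}$ is therefore diagonal, with entries of modulus at most $c$. By (2), $\rho_m(\mathscr U)\le c$.

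For the lower bound we may assume $c>0$. Consider the convex set

$$\mathscr M:=\Big\{\mu\in\mathbb R^n:\ \sum_i|\mu_i|\le1,\ \ \sum_i\mu_i\ge c,\ \ \sum_i\mu_i\lambda_i^j=0\ \ (j=1,\dots,m)\Big\}.$$

Fix $S$ and $S'$. The dual of (9) has variables $\alpha_i,\beta_i\ge0$, with $\alpha_i=0$ on $S$ and $\beta_i=0$ on $S'$. It maximizes $\sum_i(\alpha_i-\beta_i)$ subject to

$$\sum_i(\alpha_i+\beta_i)\le1,\qquad\sum_i(\alpha_i-\beta_i)\lambda_i^j=0\quad(j=1,\dots,m).$$

By linear programming duality its optimal value equals that of (9), which is at least $c$. For an optimal solution, $\mu:=\alpha-\beta$ belongs to $\mathscr M$ and satisfies (6).

Now let $\mathscr U$ be any space with $\dim\mathscr U\le k$. Take $a,b\in\mathscr T$ and $\mu\in\mathscr M$ from Lemma 2.4, and set

$$r:=a+b\in\mathscr T,\qquad w:=a-b\in\mathscr T.$$

Since $a$ and $b$ have disjoint supports, we have $r_i\overline{w_i}=\mu_i$ and $|r_i|^2=|w_i|^2=|\mu_i|$. It follows that

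$$\|r\|=\|w\|\le1,\qquad(r,w)\ge c,\qquad(A^jr,w)=0\quad(j=1,\dots,m).$$

By (3), $\|\Phi(r)\|\ge c\ge c\|r\|$, where $r\ne0$. Hence $\rho_m(\mathscr U)\ge c$. □

For $m=1$, $2k<n$ and $0<\lambda_1\le\dots\le\lambda_n$, the theorem gives the rate $(\lambda_{n-k}-\lambda_{k+1})/(\lambda_{n-k}+\lambda_{k+1})$. This case also follows from the interlacing theorem and its converse [10], because the iteration involves only the section of $A$. For $m\ge2$ the section of $p(A)$ is in general not a polynomial in the section of $A$, and that argument no longer applies.

**Remark.** The proofs so far remain valid for real symmetric $A$ and real vectors. One uses the scalars $\pm1$ in (5) and the top Stiefel–Whitney class in place of the Euler class. They also apply to any inner product for which $A$ is normal or self-adjoint, respectively. For Hermitian positive-definite $A$, the inner product $(A^{-1}\cdot,\cdot)$ yields both theorems for the augmented Galerkin (conjugate gradient) approximation, with the error measured in the energy norm.

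### 3.3. How much is gained?

We next compare the optimal rate with that of invariant subspaces. By $C_m$ we denote the Chebyshev polynomial of degree $m$.

**Corollary 3.3.** *Let $A$ be Hermitian. The smallest rate $\rho_m(\mathscr U)$ among invariant subspaces of dimension at most $k$ is $\varphi_{m,k}(A)$, and*

$$\varphi_{m,2k}(A)\le\chi_{m,k}(A)\le\varphi_{m,k}(A).\tag{11}$$

*If $m$ is odd, $0<\alpha<\beta$, and $A$ has at most $k$ eigenvalues below $\alpha$ and at most $k$ above $\beta$, then*

$$\chi_{m,k}(A)\le1\Big/C_m\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big).$$

**Proof.** If $\mathscr U$ is invariant, then $P$ commutes with $A$. Thus $\|\Phi(r)\|=\|\Phi(Pr)\|$ and $\rho_m(\mathscr U)=\psi_m(\mathscr U)$. Theorems 3.1 and 3.2 now give the first assertion and the right inequality in (11). The left one holds because (8) allows at most $2k$ values of modulus greater than $c$.

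For the last assertion, let $p\in\Pi_m$ be the multiple of $C_m((\beta+\alpha-2\zeta)/(\beta-\alpha))$ with $p(0)=1$, and let $c$ be the stated bound. For odd $m$ we have $p(\zeta)>c$ only when $\zeta<\alpha$, and $p(\zeta)<-c$ only when $\zeta>\beta$. Hence (8) holds. □

For odd restart lengths, $k$ vectors thus remove $k$ outliers at *each* end of the spectrum from the Chebyshev bound.

The following example shows that the gap between $\chi_{m,k}$ and $\varphi_{m,k}$ can be as large as that between termination and stalling. Let $m\le k$ and $t>1$. Let $A$ have the eigenvalues $t^j$, $j=-k,\dots,k$, with orthonormal eigenvectors $z_j$. For $p(\zeta)=1-\zeta$ and $c=0$, the vectors (10) are multiples of

$$u_j=z_{-j}-t^{-3j/2}z_j\qquad(j=1,\dots,k).$$

Their span satisfies $\rho_m(\mathscr U)=0$, so the method finds the exact solution within two cycles for every initial residual.

An invariant subspace of dimension at most $k$, in contrast, leaves at least $m+1$ eigenvalues $\theta_0<\dots<\theta_m$ in place. Lagrange interpolation at zero gives, for $p\in\Pi_m$,

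$$1\le\max_i|p(\theta_i)|\ \sum_{i=0}^m\ \prod_{j\ne i}\frac{\theta_j}{|\theta_j-\theta_i|}.$$

As $t\to\infty$, the term with $i=0$ tends to one and all others tend to zero. Hence $\varphi_{m,k}(A)\to1$, and the left inequality in (11) is an equality, since $\chi_{m,k}(A)=0$.

Note that $u_j$ tends to the eigenvector $z_{-j}$, while the angle between $u_j$ and $Au_j$ tends to $\pi/2$. The optimal space here is a small, deliberate perturbation of the customary one. Measured by the angle between $\mathscr U$ and $A\mathscr U$, as in [5, Proposition 4.1], it is nonetheless almost as far from invariance as a space can be.

## 4. Nonnormal matrices

### 4.1. Invariant subspaces can be useless

Without normality, invariant subspaces may fail even in a single cycle.

**Proposition 4.1.** *Let $m,k\ge1$ and $\varepsilon>0$. There is a nonsingular matrix of order $n=k+m+1$ with the following properties. For one fixed $r\ne0$, every invariant subspace of dimension at most $k$ gives $\Phi(r)=r$. Some one-dimensional space $\mathscr U$ gives $\psi_m(\mathscr U)\le\varepsilon$.*

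**Proof.** Let $e_i$ denote the unit vectors. Define $J$ by $Je_1=Je_n=0$ and $Je_i=e_{i-1}$ for $1<i<n$, and set

$$A:=I+N,\qquad N:=\varepsilon J+ye_n^*,\qquad y:=2\sum_{j=1}^m(-1)^j\varepsilon^{1-j}e_{k+j}.$$

If $A\mathscr U=\operatorname{span}\{y\}$, then $\psi_m(\mathscr U)\le\|P(I-A)\|=\varepsilon\|PJ\|\le\varepsilon$.

The matrix $N$ is strictly upper triangular, and no entry of its superdiagonal vanishes. The nonzero invariant subspaces of $A$ are therefore the spaces $\operatorname{span}\{e_1,\dots,e_i\}$. Those with $i\le k$ are orthogonal to $r:=e_{k+1}+e_n$.

From $N^je_n=\varepsilon^{j-1}J^{j-1}y$ for $j\ge1$ we obtain $(N^jr,r)=2(-1)^j$ for $j=1,\dots,m$, and this also holds for $j=0$. By the binomial theorem, $(A^jr,r)=0$ for $j=1,\dots,m$. Hence $\Phi(r)=r$. □

### 4.2. Augmentation by singular vectors

The spaces of Proposition 2.2 are available for every matrix. We cannot expect the bound $\varphi_{m,k}(A)$ to be sharp, since for $k=0$ it may exceed the worst-case residual by an arbitrarily large factor [21]. It turns out that this discrepancy is confined to $m-1$ singular values.

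The next lemma is a metric relative of the bounds on the minimal rank in nonreflexive operator spaces [16]. Its proof adapts the spectral sequence technique developed by Agrachev for quadratic inequalities (see [1]). We use Čech cohomology with integer coefficients and refer to [3] for the sheaf theory.

**Lemma 4.2.** *Let $\mathscr T\ne\{0\}$ be a subspace of $\mathbb C^n$, and let $B(x)=B_0+x_1B_1+\dots+x_mB_m$, $x\in\mathbb C^m$, with linear maps $B_j:\mathscr T\to\mathbb C^n$. Then*

$$\sup_{w\in\mathscr T,\ \|w\|=1}\ \min_{x\in\mathbb C^m}\|B(x)w\|\ \ge\ \inf_{x\in\mathbb C^m}\sigma_m(B(x)).$$

**Proof.** Suppose that the left side is less than some $c$ and the right side is greater than $c$. Let $d:=\dim\mathscr T$, and let $\mathbb P$ be the complex projective space of $\mathscr T$.

Write $H(x):=B(x)^*B(x)-c^2I=H_+(x)-H_-(x)$ as the difference of its positive and negative parts, which depend continuously on $x$. Since $H(x)$ has at least $m$ positive eigenvalues, the null space $\mathscr E(x)$ of $H_+(x)$ has dimension at most $d-m$. It contains the range of $H_-(x)$.

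For each $[w]\in\mathbb P$, the set of $x$ with $\|B(x)w\|<c\|w\|$ is nonempty and convex. Each such $x$ also works in a neighborhood of $[w]$. A finite partition of unity therefore gives a continuous map $[w]\mapsto x_w$ with $(H(x_w)w,w)<0$. In particular,

$$(H_-(x_w)w,w)>0.\tag{12}$$

Let $D\subset\mathbb C^m$ be a closed ball containing all $x_w$, and consider the compact set

$$Y:=\{(x,[v])\in D\times\mathbb P:\ v\in\mathscr E(x)\}.$$

The map $[w]\mapsto(x_w,[H_-(x_w)w])$ sends $\mathbb P$ continuously into $Y$. Its second component is homotopic to the identity through the maps $[(1-\tau)w+\tau H_-(x_w)w]$, $0\le\tau\le1$, which are well defined by (12). Thus $H^{2d-2}(\mathbb P)=\mathbb Z$ injects into $H^{2d-2}(Y)$.

We now show that $H^{2d-2}(Y)=0$. The projection $\pi:Y\to D$ is proper, and its fiber over $x$ is the projective space of $\mathscr E(x)$. The cohomology of this fiber is $\mathbb Z$ in the degrees $2j$ with $0\le j<\dim\mathscr E(x)$ and zero otherwise, and it is generated by restrictions of classes on $\mathbb P$. Hence the odd direct images of $\mathbb Z$ under $\pi$ vanish, and $R^{2j}\pi_*\mathbb Z$ is the constant sheaf $\mathbb Z$ supported on the compact set

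$$F_j:=\{x\in D:\ \dim\mathscr E(x)>j\}.$$

The only possibly nonzero terms of the Leray spectral sequence of $\pi$ are thus $E_2^{i,2j}=H^i(F_j)$. They vanish for $j\ge d-m$, because $F_j$ is then empty. They also vanish for $i\ge2m$, by Alexander duality for compact subsets of $\mathbb R^{2m}$. A nonzero term therefore has total degree at most

$$(2m-1)+2(d-m-1)=2d-3.$$

Hence $H^{2d-2}(Y)=0$, a contradiction. □

**Theorem 4.3.** *For every nonsingular $A$ and every $\mathscr U$ with $\dim\mathscr U\le k$,*

$$\psi_m(\mathscr U)\ge\varphi_{m,k+m-1}(A)\qquad\text{and}\qquad\rho_m(\mathscr U)\ge\varphi_{m,2k+m-1}(A).$$

*In particular,*

$$\varphi_{m,k+m-1}(A)\le\inf_{\dim\mathscr U\le k}\psi_m(\mathscr U)\le\varphi_{m,k}(A),\tag{13}$$

*with equality throughout for $m=1$.*

**Proof.** The family $p(A)^*|_{\mathscr T}$, $p\in\Pi_m$, is affine in the conjugates of the $m$ free coefficients of $p$. The family $Pp(A)|_{\mathscr T}$ is affine in these coefficients themselves. Since $I-P$ has rank at most $k$,

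$$\sigma_m(p(A)^*|_{\mathscr T})\ge\sigma_{m+k}(p(A)),\qquad\sigma_m(Pp(A)|_{\mathscr T})\ge\sigma_{m+2k}(p(A)).$$

Lemma 4.2, combined with (4) and (2), respectively, gives the two lower bounds. The upper bound in (13) is Proposition 2.2. □

Given any $k$-dimensional space and any $\delta>0$, there is thus a space of dimension at most $k+m-1$, of the form in Proposition 2.2, whose single-cycle worst case exceeds that of the given space by at most $\delta$.

The case $k=0$ is a statement about GMRES itself:

$$\inf_{p\in\Pi_m}\sigma_m(p(A))\ \le\ \max_{\|r\|=1}\ \min_{p\in\Pi_m}\|p(A)r\|\ \le\ \min_{p\in\Pi_m}\sigma_1(p(A)).$$

For $m=1$ this is the equality of worst-case and ideal GMRES proved in [12,13].

### 4.3. The number of additional vectors

The shift $m-1$ in (13) has the correct order, even if we are prepared to lose a factor depending on $m$. Like Toh's example [21], the construction below relies on a scaling parameter which tends to zero.

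**Proposition 4.4.** *Let $m=2d\ge4$ and $\kappa:=d-\lceil\sqrt m\,\rceil$. There are nonsingular matrices $A_\varepsilon$ of order $(m+1)d$ such that, as $\varepsilon\to0$, we have $\psi_m(\{0\})=O(\varepsilon)$ while $\varphi_{m,\kappa}(A_\varepsilon)$ stays bounded away from zero.*

**Proof.** The $d\times d$ matrices of rank at most $s$ form an algebraic cone of codimension $(d-s)^2$. A generic subspace whose dimension does not exceed this number meets the cone only in zero. Choose $T_1,\dots,T_m\in\mathbb C^{d\times d}$ generically.

Since $m\le(d-\kappa)^2$, every nontrivial combination of the $T_j$ has rank greater than $\kappa$. By compactness, there is a $\gamma>0$ with

$$\sigma_{\kappa+1}\Big(\sum_{j=1}^m x_jT_j\Big)\ge\gamma\|x\|\qquad(x\in\mathbb C^m).$$

The annihilator of $\operatorname{span}\{T_1,\dots,T_{m-1}\}$ under the trace pairing has dimension $(d-1)^2$, and so contains no matrix of rank one. This means that $T_1u,\dots,T_{m-1}u$ span $\mathbb C^d$ whenever $u\ne0$. By compactness again, the equation

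$$T_mu+\sum_{j=1}^{m-1}x_jT_ju=0\tag{14}$$

has a solution $x$ which is bounded independently of $u\in\mathbb C^d$.

On $(\mathbb C^d)^{m+1}$ define $A_\varepsilon:=I-N$, with the nilpotent map

$$N(u_0,\dots,u_m):=\Big(0,\ u_0,\ \dots,\ u_{m-2},\ \sum_{i=0}^{m-1}\varepsilon^{i+1-m}T_{i+1}u_i\Big).$$

Let $r=(u_0,\dots,u_m)$ and $1\le j\le m$. The last block of $N^jr$ is $\sum_{i=0}^{m-j}\varepsilon^{i+j-m}T_{i+j}u_i$, and the other blocks are $u_0,\dots,u_{m-1-j}$ preceded by $j$ zeros. Consequently,

$$\varepsilon^{m-j}N^jr=(0,\dots,0,T_ju_0)+O(\varepsilon)\|r\|.$$

The matrices $p(A_\varepsilon)$, $p\in\Pi_m$, are precisely the sums $\sum_{j=0}^my_jN^j$ with $\sum_jy_j=1$. Given $r$, solve (14) with $u=u_0$ and take

$$y_m=1,\qquad y_j=\varepsilon^{m-j}x_j\quad(1\le j<m),\qquad y_0=-\sum_{j=1}^{m-1}y_j=O(\varepsilon).$$

Then $\|p(A_\varepsilon)r\|=O(\varepsilon)\|r\|$, uniformly in $r$, which is the first assertion.

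For arbitrary $p\in\Pi_m$, the first block column of $p(A_\varepsilon)$ consists of the blocks $y_0I,\dots,y_{m-1}I$ and $\sum_{j=1}^my_j\varepsilon^{j-m}T_j$. At least one $y_j$ has modulus at least $1/(m+1)$. The corresponding block shows that $\sigma_{\kappa+1}(p(A_\varepsilon))\ge\min\{1,\gamma\}/(m+1)$. □

## 5. Concluding remark

For normal matrices, the habit of augmenting by eigenvectors is exactly right for one cycle started from an arbitrary residual. Under restarting it can be wasteful even for Hermitian positive-definite matrices, because one vector can cancel two eigenvalues at which the residual polynomial has opposite signs.

These results concern a fixed space, exact arithmetic and the worst case. The optimal spaces are built from exact spectral information, so they are benchmarks rather than algorithms, and our lower bounds do not cover methods which update $\mathscr U$ between cycles. We have not determined the optimal asymptotic rate for non-Hermitian matrices, where $\rho_m(\mathscr U)$ is only an upper bound for it. The smallest admissible shift in (13) also remains open: for even $m\ge4$ it exceeds $m/2-\lceil\sqrt m\,\rceil$ and is at most $m-1$.
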